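# ONE COORDINATE IS ENOUGH: DERIVATIVE-FREE FORMULATIONS OF POLYNOMIAL ODES WITH UNOBSERVED VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variational methods such as D-CODE test a candidate ordinary differential equation (ODE) without differentiating the data or searching for an initial condition. They require every state variable to be measured. We ask what remains possible when only one is. We first show that the usual integration by parts fails for almost every nonlinear polynomial system in two or more variables. We then prove that almost every polynomial system, of any dimension and degree, becomes *exactly linear* once a single coordinate is known. There is a finite vector $W$ of polynomials, including the state variables, and a polynomial matrix $A$ such that $\frac{d}{dt}W(\boldsymbol x)=A(x_1)W(\boldsymbol x)$ on the whole state space. The same holds for every explicit scalar polynomial ODE of order $J$ whose right-hand side has fewer than $J$ differentiations in each term, and this threshold is sharp. As a consequence, we obtain a convex, derivative-free test that accepts exactly those signals that are the first coordinate of a solution.

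## 1 INTRODUCTION

To discover an ODE $\dot{\boldsymbol x}=f(\boldsymbol x)$, one must decide for many candidates $f$ whether they explain the data. D-CODE (Qian et al., 2022) does so by integrating the equation against testing functions. This avoids both numerical differentiation and a non-convex search for the initial condition.

However, its objective evaluates $f$ along the trajectory, so the whole state must be measured. Qian et al. list unobserved variables as an open challenge. The same difficulty affects their reduction of higher-order equations to first order, because the added variables are derivatives of the signal.

The two standard remedies each give up one advantage. Eliminating the hidden variables introduces high derivatives of the data. Simulating them brings back the non-convex search. This leads to our question:

*Which ODEs can be tested exactly from one coordinate, with no differentiation and no non-convex search?*

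In this work, we show that almost all polynomial ODEs can. The key step is a finite version of Carleman linearization. Differentiating monomials along a nonlinear flow normally produces higher and higher degrees. We prove that this hierarchy can be closed, with no approximation, if the coefficients may depend on one coordinate. The number of hidden variables is arbitrary, and they may interact nonlinearly with each other.

## 2 Background and problem setting

We consider the system

$$\dot x_j=f_j(\boldsymbol x),\qquad j=1,\dots,J,\tag{1}$$

where the $f_j$ belong to $R=\mathbb R[x_1,\dots,x_J]$ and have degree at most $d\ge1$. Only $x_1$ is measured, and the other variables are *hidden*. A signal $x:[0,T]\to\mathbb R$ is an *output* of $f$ if it is the first coordinate of a real solution on $[0,T]$. We write $D=\sum_j f_j\,\partial/\partial x_j$. "Almost every" refers to Lebesgue measure on the coefficients of $f$.

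**Variational formulation.** With a fully measured state, D-CODE uses the functionals

$$\int_0^T f_j(\boldsymbol x(t))g(t)\,dt+\int_0^T x_j(t)\dot g(t)\,dt,\qquad g(0)=g(T)=0.\tag{2}$$

More generally, integration by parts removes all derivatives from an equation of the form

$$\sum_{k=0}^{r}\frac{d^k}{dt^k}h_k\big(t,x_1(t)\big)=0.\tag{3}$$

For a single signal, these are the *variational-ready* equations of Kacprzyk et al. (2023). Our first result is that they are almost never available, whatever the order $r$.

**Proposition 1.** *Let $J,d\ge2$. Almost every $f$ has the following property. Suppose that $h_0,\dots,h_r$ are smooth on an open rectangle, and that Eq. 3 holds along every solution whenever $(t,x_1(t))$ lies in the rectangle. Then no $h_k$ depends on $x_1$.*

We therefore look for a different structure.

**Definition 1.** A *lift* of $f$ is a vector $W\in R^n$ together with a matrix $A\in\mathbb R[x_1]^{n\times n}$ such that

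$$DW=A(x_1)W.\tag{4}$$

The lift *contains* a polynomial if that polynomial is an entry of $W$.

## 3 Related Work

Table 1: Ways to test a candidate ODE. "Inner problem" is the optimization needed to score one candidate. The third and fifth rows refer to polynomial systems with $J,d\ge2$.

| Method | Measured | Allowed $f$ | Derivative-free | Inner problem |
|---|---|---|---|---|
| D-CODE | $\boldsymbol x$ | closed-form | ✓ | none |
| Differential elimination | $x_1$ | polynomial | × | none |
| Variational-ready form | $x_1$ | a null set | ✓ | none |
| Simulation from $\boldsymbol x(0)$ | $x_1$ | closed-form | ✓ | non-convex |
| This work | $x_1$ | almost all | ✓ | convex |

### 3.1 Weak and integral formulations

Weak formulations are widely used in equation discovery (Messenger & Bortz, 2021), and they are known to restrict the form of the equation (Kacprzyk et al., 2023; Stephany & Earls, 2023). Differential elimination removes hidden variables from polynomial systems (Ljung & Glad, 1994). Boulier et al. (2014) and Lemaire & Roussel (2024) give algorithms that seek integral equations in place of the resulting differential ones. These succeed on particular models, but are not guaranteed to remove all derivatives.

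### 3.2 Exact linearization

**Constant coefficients.** Carleman (1932) embeds every polynomial ODE in an infinite linear system. Finite embeddings are known under structural assumptions such as triangularity (Belabbas & Chen, 2023; Iacob et al., 2023).

**Coefficients that depend on the output.** The closest work is in observer design, where Eq. 4 is called a state-affine form up to output injection (see Bernard et al., 2022). Krener & Isidori (1983), Fliess & Kupka (1983) and Jouan (2003) give criteria for reaching related linear forms. Besançon & Ţiclea (2007) treat a wide class of systems, but their form retains nonlinear terms in the unmeasured states. Andrieu & Praly (2006) obtain linear dynamics under weak observability assumptions. Their change of variables solves a partial differential equation and generally has no closed form.

To our knowledge, it was not known that a finite, global, polynomial embedding exists for a generic polynomial system.

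## 4 Method

### 4.1 The Algorithm

We assume that the measurements have been smoothed into a continuous signal $\hat x$, as in D-CODE. A candidate $f$ is scored in two steps.

**Lifting.** A lift has *order* $N$ if it contains all monomials of degree at most $N+d$ and, for each monomial $h$ of degree at most $N+1$, the corresponding row of $A$ lists the coefficients of $Dh$ in those monomials. The second requirement can be arranged whenever the first holds.

To find such a lift, try $\nu=1,2,\dots$ in turn. Start from the space $E$ of polynomials of degree at most $\nu$, and repeat

$$E\leftarrow\{h\in E:\ Dh\in E+x_1E+\dots+x_1^\nu E\}\tag{5}$$

until $E$ is stable. Stop when $E$ contains the required monomials, and extend them to a basis $W$ of $E$. This uses only linear algebra and is modeled on the invariant subspace algorithm of Wonham (1985). The span of any lift with $\deg W,\deg A\le\nu$ survives every update, so the search ends whenever a lift of order $N$ exists.

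**Optimization.** For a signal $x$ and a vector $c\in\mathbb R^n$, solve the linear equation

$$\dot z=A(x(t))z,\qquad z(0)=c.\tag{6}$$

Write $z[h]$ for the entry of $z$ belonging to the monomial $h$, and extend this notation linearly in $h$. Define

$$C_h(c,x,g)=\int_0^T\big(x\,z[h]-z[x_1h]\big)\,g\,dt.\tag{7}$$

This functional is linear in $c$ and involves no derivative of $x$. It extends Eq. 2: if $g(0)=g(T)=0$, then $C_1(c,x,\dot g)=\int z[f_1]g+\int x\dot g$.

Let $\mathcal K$ be the closed convex set of vectors $c$ such that $c[1]=1$ and the matrix $(c[ee'])$, indexed by monomials of degree at most $N/2$, is positive semidefinite. Fix $B\ge1$ and an orthonormal basis $g_1,g_2,\dots$ of $L^2[0,T]$. The score is

$$\mathcal L_S(f,\hat x)=\min_{c\in\mathcal K,\ |c|\le B}\ \sum_{h}\sum_{s=1}^S C_h(c,\hat x,g_s)^2,\tag{8}$$

where $h$ runs over the monomials of degree at most $N$. Once the fundamental matrix of Eq. 6 is computed, this is the minimization of a convex quadratic over a convex set.

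### 4.2 Theoretical Results

**Visibility.** Our hypothesis concerns only the leading terms of $f$. Give each $x_j$ a positive integer weight $w_j$, and call the resulting weighted degree of a polynomial its *weight*. Let $\delta\ge0$ be an integer such that each $f_j$ has weight at most $w_j+\delta$. Let $\bar f_j$ consist of the terms of $f_j$ of weight exactly $w_j+\delta$. The *standard* choice is $w_j=1$ and $\delta=d-1$.

**Definition 2.** The system $f$ is *visible* if, for some such choice, the only complex solution of $\dot{\boldsymbol x}=\bar f(\boldsymbol x)$ with $x_1\equiv0$ is $\boldsymbol x\equiv0$.

**Existence of lifts.** The following is our main result.

**Theorem 1.** *If $f$ is visible, then every finite set of polynomials is contained in a lift of $f$.*

**Corollary 1.** *The following systems are visible, and so have lifts of every order.*

*(a) For any $J$ and $d$, every $f$ outside a proper algebraic subset of the coefficient space.*

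*(b) The first-order form of every polynomial equation $x^{(J)}=F(x,\dot x,\dots,x^{(J-1)})$ in which each monomial $\prod_i(x^{(i)})^{a_i}$ of $F$ satisfies $\sum_i i\,a_i<J$.*

**Exactness.** Eq. 8 does not require $c$ to equal $W(\boldsymbol x_0)$ for a state $\boldsymbol x_0$. This relaxation makes the problem convex, and it admits no false outputs.

**Theorem 2.** *Let $f$ be visible, and take a lift of order $N$, with $N$ sufficiently large depending only on $f$. A continuous signal $x:[0,T]\to\mathbb R$ is an output of $f$ if and only if there is $c\in\mathcal K$ such that*

$$C_h(c,x,g)=0\quad\text{for all monomials $h$ of degree at most $N$ and all }g\in L^2[0,T].$$

**Convergence.** The score needs no convergence of derivatives, and the limits below can be taken in any order.

**Theorem 3.** *In the setting of Theorem 2, let $\hat x_k$ be uniformly bounded continuous signals that converge to $x$ in $L^2$. There is a constant $\Gamma$, independent of $k$ and $S$, such that*

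$$\big|\mathcal L_S(f,\hat x_k)^{1/2}-\mathcal L_S(f,x)^{1/2}\big|\le\Gamma\|\hat x_k-x\|_2.$$

*The limit $\lim_{S,k\to\infty}\mathcal L_S(f,\hat x_k)$ exists. It is positive if $x$ is not an output of $f$. It is zero if $x$ is the output of a solution with $|W(\boldsymbol x(0))|\le B$.*

**Sharpness.** The hypotheses cannot simply be removed.

**Proposition 2.** *(a) Let $f$ be homogeneous of degree $d\ge2$, with no zero in $\mathbb C^J\setminus\{0\}$. Then $f$ has a lift containing $x_1,\dots,x_J$ if and only if it is visible with the standard weights.*

*(b) For each $J\ge2$, the equation $x^{(J)}=(J-1)!\,\dot x^J$ has no lift containing $x$. Thus "$<J$" cannot be replaced by "$\le J$" in Corollary 1(b).*

All proofs are in Appendix A.

## 5 LIFTS IN ACTION

**A quadratic system.** Consider

$$\dot x_1=x_2x_3,\qquad \dot x_2=x_3^2+x_1,\qquad \dot x_3=x_2^2.$$

The hidden variables drive each other nonlinearly. Differentiating $x_2^2$ produces the cubic term $2x_2x_3^2$. This term equals $2x_3\dot x_1$, so subtracting $2x_1x_3$ from $x_2^2$ cancels it. With $a=x_2^2-2x_1x_3$ and $b=x_3^2-2x_1x_2$, we find

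$$\begin{aligned}\dot x_2&=b+2x_1x_2+x_1,&\dot a&=2x_1(x_2-a-2x_1x_3),\\ \dot x_3&=a+2x_1x_3,&\dot b&=-2x_1(b+2x_1x_2+x_1).\end{aligned}$$

Given $x_1$, these equations are linear in $(1,x_2,x_3,a,b)$.

**A chaotic third-order equation.** The equation $\dddot x=-\theta\ddot x+\dot x^2-x$ of Sprott (1997) falls under Corollary 1(b). The vector $W=(1,\ x,\ \dot x,\ \ddot x-x\dot x)$ is a lift, with

$$A(x)=\begin{pmatrix}0&0&0&0\\0&0&1&0\\0&0&x&1\\-x&0&-x(\theta+x)&-(\theta+x)\end{pmatrix}.$$

## 6 DISCUSSION ON FAILURE MODES AND OPEN CHALLENGES

**Large lifts.** The general construction can produce very large $n$, and $\Gamma$ may grow exponentially with $T$. We have run no numerical experiments and make no claim of computational efficiency. The smallest possible size of a generic lift is open.

**Other equations.** Our results concern polynomial systems. Even among these, visibility is not necessary in general. A system that is already linear in its hidden variables has a lift whether or not they influence $x_1$.

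**Identifiability.** Changing the hidden coordinates does not change the outputs. Eq. 8 therefore tests whether $f$ explains the signal, but cannot distinguish equivalent descriptions of the hidden state. The outer search over $f$ also remains.

## A Theoretical results: proof and discussion

### A.1 Absence of variational-ready equations

*Proof of Proposition 1.* Let $\bar D$ be the derivation given by the degree-$d$ part of $f$. For $n\ge1$, consider the linear map

$$(Y,\gamma)\mapsto\bar DY-\gamma x_1^{n+d-1},$$

where $Y$ is a form of degree $n$ and $\gamma\in\mathbb R$. For the field $x_2^{d-1}\boldsymbol x$ we have $\bar DY=nx_2^{d-1}Y$, and the map is injective. Hence one of its maximal minors is a nonzero polynomial in the coefficients of $f$. Almost every $f$ therefore satisfies both of the following:

1. There is no nonzero form $Y$ of positive degree with $\bar DY\in\mathbb R[x_1]$.
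2. The part $\pi$ of $f_1$ of degree $d$ in the hidden variables is nonzero.

Put $\mathcal D=\partial_t+D$. Let $Y\neq0$ be a polynomial in the hidden variables with coefficients smooth on the rectangle, and suppose that $\mathcal DY$ involves no hidden variable. We claim that $Y$ depends only on $t$.

Decompose $Y=Y_0+\dots+Y_n$ by hidden degree, with $Y_n\ne0$. We show by descending induction that $Y_i$ is a polynomial in $x_1$ of degree at most $n-i$. The part of $\mathcal DY$ of hidden degree $i+d$ is zero. The terms $Y_0,\dots,Y_{i-1}$ contribute nothing to it, and $Y_i$ contributes $\pi\,\partial Y_i/\partial x_1$. By induction, $Y_{i+1}+\dots+Y_n$ has total degree at most $n$ in $\boldsymbol x$. Its contribution has total degree at most $n+d-1$, and so has degree at most $n-i-1$ in $x_1$. Since $\pi\ne0$, the induction step follows.

Thus $Y$ has total degree at most $n$. Suppose that $n\ge1$, and fix $t$ at which its degree-$n$ form $\bar Y$ is nonzero. Since $d\ge2$, the part of $\mathcal DY$ of degree $n+d-1$ is $\bar D\bar Y$. This contradicts property 1. Hence $n=0$, which proves the claim.

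A solution passes through every point at every time, so Eq. 3 gives $\sum_k\mathcal D^kh_k=0$. If $r=0$, then $h_0=0$. Otherwise $Y=\sum_{k\ge1}\mathcal D^{k-1}h_k$ satisfies $\mathcal DY=-h_0$, so both $Y$ and $h_0$ depend only on $t$. The identity

$$(h_1-Y)+\sum_{k\ge2}\mathcal D^{k-1}h_k=0$$

has order $r-1$, and induction on $r$ finishes the proof. □

### A.2 Division along a trajectory

Let $R_\nu$ be the finite-dimensional space of polynomials of weight at most $\nu$, with $R_\nu=0$ for $\nu<0$. Put $w=w_1$ and $u_i=D^ix_1$. Then $DR_\nu\subset R_{\nu+\delta}$ and $u_i\in R_{w+i\delta}$.

The idea is to split derivatives as $Dh=h'+u_1h''$, which means $dh=h'\,dt+h''\,dx_1$ along solutions. Passing to $h'$ raises the weight bound by $\delta$, while passing to $h''$ lowers it by $w$. We want many steps of the second kind and few of the first. To record this, define subspaces $T_\nu(k,l)\subset R_\nu$ by

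$$T_\nu(-1,l)=0\quad(l\ge0),\qquad T_\nu(k,0)=R_\nu\quad(k\ge0),$$

and, for $k\ge0$ and $l\ge1$,

$$T_\nu(k,l)=\{h\in R_\nu:\ Dh\in T_{\nu+\delta}(k-1,l)+u_1T_{\nu-w}(k,l-1)\}.\tag{9}$$

By induction on $k+l$, these spaces increase with $\nu$ and $k$ and decrease with $l$.

**Lemma 1.** *Let $k_j=j(j+1)/2-1$. For all $j,l\ge1$ there is $M\ge1$ such that*

$$u_j^MR_\mu\subset T_{\mu+M(w+j\delta)}(k_j,l)\qquad\text{for every }\mu.$$

The essential point is that $k_j$ does not depend on $l$. If the conclusion holds for $M$, it holds for every larger exponent.

*Proof.* Fix $l$ and use induction on $j$. Note that $k_0=-1$ and $k_j=k_{j-1}+j$. Let $M'\ge1$ be an exponent that works for all $1\le i<j$. We may assume $u_j\ne0$.

**Step 1: a formal identity.** Take indeterminates $U_1,U_2,\dots$ and $H_0,H_1,\dots$. Let

$$\Lambda=\mathbb Q[U_j,U_j^{-1},U_{j+1},\dots,H_0,H_1,\dots].$$

In $\Lambda[[U_1,\dots,U_{j-1},\xi,\tau]]$, set

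$$G=\sum_{i\ge0}H_i\frac{\tau^i}{i!},\qquad F=\sum_{i\ge1}U_i\frac{\tau^i}{i!}-\xi.$$

Every element of this ring has a unique quotient and remainder on division by $F$, with remainder of degree less than $j$ in $\tau$. This is formal Weierstrass division, and we recall the argument for $G=QF+\rho$.

Grade the ring by degree in $(U_1,\dots,U_{j-1},\xi)$. Then $F=\tau^jE+F_1$, where $E$ is a unit of $\Lambda[[\tau]]$ and $F_1$ has degree one. In degree $n$ the equation reads

$$G_n-Q_{n-1}F_1=\tau^jEQ_n+\rho_n,\qquad Q_{-1}=0.\tag{10}$$

It determines $\rho_n$ and $Q_n$ successively and uniquely.

Define a derivation $D$ on this ring by $DU_i=U_{i+1}$, $DH_i=H_{i+1}$ and $D\xi=D\tau=0$. The derivation $\nabla=D-\partial_\tau-U_1\partial_\xi$ annihilates both $F$ and $G$. Hence $0=(\nabla Q)F+\nabla\rho$. Since $\nabla\rho$ has degree less than $j$ in $\tau$, uniqueness gives $\nabla\rho=0$.

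Write $\rho=\sum_{a<j,\,b\ge0}\rho_{ab}\,\tau^a\xi^b/(a!\,b!)$. We obtain

$$D\rho_{ab}=\rho_{a+1,b}+U_1\rho_{a,b+1},\qquad\rho_{jb}=0,\qquad\rho_{00}=H_0.\tag{11}$$

The last equality follows by setting $\tau=\xi=0$ in $G=QF+\rho$.

Give $U_i,H_i,\xi,\tau$ the weights $w+i\delta,\ i\delta,\ w,\ -\delta$, respectively. Then $G$ is homogeneous of weight $0$, and $F$ is homogeneous of weight $w$. By Eq. 10, each $\rho_{ab}$ is linear in the $H_i$ and homogeneous of weight $a\delta-bw$.

**Step 2: truncation.** Let $K=(j-1)M'$. For $b\le l$, let $h_{ab}$ be the part of $\rho_{ab}$ of degree at most $K$ in $U_1,\dots,U_{j-1}$. This is a finite sum of monomials. Since $D$ lowers that degree by at most one, Eq. 11 gives

$$Dh_{ab}=h_{a+1,b}+e_{ab}+U_1h_{a,b+1}\qquad(a<j,\ b<l),\tag{12}$$

where $e_{ab}$ is a finite sum of monomials of degree at least $K$ in $U_1,\dots,U_{j-1}$. These monomials are linear in the $H_i$ and have weight $(a+1)\delta-bw$. If $j>1$, each is divisible by $U_i^{M'}$ for some $i<j$. If $j=1$, nothing was truncated and $e_{ab}=0$.

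**Step 3: substitution.** Choose $\kappa\ge1$ that bounds all indices of $H$ and all exponents of $U_j^{-1}$ in these finitely many expressions. Put $M=2\kappa$.

Let $h\in u_j^MR_\mu$ and $\nu=\mu+M(w+j\delta)$. Substitute $U_i\mapsto u_i$ and $H_i\mapsto D^ih$. This substitution takes values in $R[u_j^{-1}]$ and commutes with $D$. By the Leibniz rule,

$$u_j^{-s}D^ih\in R_{\nu+i\delta-s(w+j\delta)}\qquad(0\le i,s\le\kappa).$$

Hence a monomial of weight $\omega$ that is linear in the $H_i$ and respects the bound $\kappa$ is sent into $R_{\nu+\omega}$. Keeping the same names after substitution, we have $h_{ab}\in R_{\nu+a\delta-bw}$.

Apply the same observation to each monomial of $e_{ab}$ after removing its factor $U_i^{M'}$. The induction hypothesis then gives

$$e_{ab}\in T_{\nu+(a+1)\delta-bw}(k_{j-1},l).$$

**Step 4: conclusion.** We show by descending induction on $a+b$ that

$$h_{ab}\in T_{\nu+a\delta-bw}(k_j-a,\ l-b)\qquad(a\le j,\ b\le l).$$

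For $a=j$ we have $h_{ab}=0$. For $a<j$ and $b=l$, the assertion is the weight bound from Step 3. In the remaining cases $k_j-a-1\ge k_{j-1}$, so

$$h_{a+1,b}+e_{ab}\in T_{\nu+(a+1)\delta-bw}(k_j-a-1,\ l-b).$$

Together with the assertion for $h_{a,b+1}$, Eq. 12 is now the decomposition required by Eq. 9. Taking $a=b=0$ gives $h\in T_\nu(k_j,l)$. □

### A.3 Existence of lifts

*Proof of Theorem 1.* Let $\bar D$ be the derivation of $\bar f$, and put $\bar u_i=\bar D^ix_1$. This is the part of $u_i$ of weight exactly $w+i\delta$. The values of the $\bar u_i$ at a point are the derivatives of $x_1$ along the solution of $\bar f$ through that point. Visibility therefore says that their only common complex zero is $0$. By the Hilbert basis theorem, this already holds for $\bar u_0,\dots,\bar u_m$ with some $m\ge1$.

Put $k=k_m$, and choose $l\ge1$ with

$$lw\ge(k+1)\delta.\tag{13}$$

Choose $M$ that works in Lemma 1 for $j=1,\dots,m$.

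By the Nullstellensatz, there is $\nu_0$ such that every monomial of weight $\nu>\nu_0$ lies in the ideal $(x_1,\bar u_1^M,\dots,\bar u_m^M)$. The cofactors can be taken real and homogeneous. Replacing each $\bar u_j$ by $u_j$ changes such a representation by an element of $R_{\nu-1}$. Lemma 1 therefore gives

$$R_\nu\subset x_1R_{\nu-w}+T_\nu(k,l)+R_{\nu-1}\qquad(\nu>\nu_0).\tag{14}$$

**Closing the hierarchy.** Choose $L\ge\nu_0$ so that $R_L$ contains the given polynomials. Define finite-dimensional spaces

$$V_b=\sum_{a=0}^kT_{L-a\delta+bw}(a,b),\qquad b=0,\dots,l.$$

Let $\mathcal V$ be the $\mathbb R[x_1]$-module that they generate. We have $V_0=R_L$, and Eq. 9 gives

$$DV_b\subset V_b+u_1V_{b-1}\qquad(b\ge1).\tag{15}$$

By Eq. 13, $T_\nu(k,l)\subset V_l$ for all $\nu\le L+\delta$. Applying Eq. 14 for $\nu=L+1,\dots,L+\delta$ in turn shows that $R_{L+\delta}\subset\mathcal V$. In particular, $DV_0\subset\mathcal V$.

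**Removing $u_1$.** This step is a polynomial case of the transformation of Doss (1977) and Sussmann (1978). Given $h\in V_b$, Eq. 15 and the inclusion $DV_0\subset\mathcal V$ provide $h_0=h$, elements $h_i\in V_{b-i}$, and $h_{b+1}=0$, such that

$$Dh_i-u_1h_{i+1}\in\mathcal V\qquad(0\le i\le b).$$

Put $W_h=\sum_{i=0}^b(-x_1)^ih_i/i!$. Since $Dx_1=u_1$,

$$DW_h=\sum_{i=0}^b\frac{(-x_1)^i}{i!}\big(Dh_i-u_1h_{i+1}\big)\in\mathcal V.$$

Let $h$ run over finite spanning sets of $V_0,\dots,V_l$, with the given polynomials included in the set for $V_0$. Collect the $W_h$ in a vector $W$.

For $b=0$ we have $W_h=h$. In general, $W_h-h$ lies in the $\mathbb R[x_1]$-module generated by $V_0,\dots,V_{b-1}$. By induction on $b$, the entries of $W$ generate $\mathcal V$. Every entry of $DW$ lies in $\mathcal V$, so $DW=A(x_1)W$ for a polynomial matrix $A$. □

*Proof of Corollary 1.* (a) Use the standard weights. The system with $\dot x_j=x_{j+1}^d$ for $j<J$ and $\dot x_J=0$ is visible, because $x_j\equiv0$ forces $x_{j+1}\equiv0$. Choose $m$ for this system as in the preceding proof. By elimination theory, the coefficient vectors for which $\bar u_0,\dots,\bar u_m$ have a common projective zero form an algebraic set. It omits our example, so it is proper. Every system outside it is visible.

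(b) Put $x_j=x^{(j-1)}$, choose $\delta\ge\max(1,\deg F)$, and let $w_j=1+(j-1)\delta$. Each monomial of $F$ has weight at most $\deg F+(J-1)\delta<w_J+\delta$. The leading system is therefore $\dot x_j=x_{j+1}$ for $j<J$ and $\dot x_J=0$, which is visible. □

### A.4 Exactness and convergence

*Proof of Theorem 2.* If $x$ is the output of a solution $\boldsymbol x$, take $c=W(\boldsymbol x(0))\in\mathcal K$. Then $z=W(\boldsymbol x)$, and every integrand in Eq. 7 vanishes. We prove the converse in three steps.

**Step 1: finitely many identities.** The Nullstellensatz argument of A.3, now with exponent one, gives

$$R_\nu\subset R_{\nu-1}+\sum_{i\le m}u_iR_{\nu-1}$$

for large $\nu$. Hence a finite set $\mathcal E$ of monomials, containing $1$, generates $R$ as a module over $\mathbb R[u_0,\dots,u_m]$. This module is Noetherian, so its submodules $\mathbb R[u_0,\dots,u_r]$, for $r\ge m$, stabilize. Fix $r\ge m$ and a polynomial $P$ such that

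$$u_{r+1}=P(u),\qquad u=(u_0,\dots,u_r).\tag{16}$$

View $R$ as a module over a polynomial ring in $r+1$ variables, acting through $u$. The module of relations among the generators $\mathcal E$ has finitely many generators, which we write as

$$\sum_{e\in\mathcal E}Q_{\alpha e}(u)\,e=0.\tag{17}$$

For $e,e'\in\mathcal E$, also fix expressions

$$ee'=\sum_{e''\in\mathcal E}P_{ee'e''}(u)\,e''.\tag{18}$$

All these choices depend only on $f$.

**Step 2: transfer to the signal.** Suppose that $c\in\mathcal K$ makes all the functionals vanish. Then $z[x_1h]=x\,z[h]$ for $\deg h\le N$. Since the lift has order $N$, we also have $\dot z[h]=z[Dh]$ for $\deg h\le N+1$. In particular, $z[1]\equiv1$ and $x=z[x_1]$. Thus $z$ solves a polynomial ODE, and $x$ is smooth.

We claim that

$$z[u_ih]=x^{(i)}z[h]\qquad\text{whenever }\deg h+i(d-1)\le N.$$

This holds for $i=0$. If $\deg h+(i+1)(d-1)\le N$, differentiating the identity for $i$ gives

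$$z[u_{i+1}h]+z[u_iDh]=x^{(i+1)}z[h]+x^{(i)}z[Dh].$$

The second terms on the two sides agree, by the identity for $i$ applied to $Dh$. This proves the claim.

Applying the claim repeatedly, we obtain

$$z[Q(u)h]=Q(x,\dot x,\dots,x^{(r)})\,z[h]\tag{19}$$

for any fixed polynomials $Q$ and $h$, once $N$ is large enough in terms of $Q$, $h$, $r$ and $d$. Take $N$ so that this covers every term in Eqs. 16–18, so that $(r+1)(d-1)\le N$, and so that every $e\in\mathcal E$ has degree at most $N/2$. Eq. 16 then gives

$$x^{(r+1)}=P(x,\dot x,\dots,x^{(r)}).\tag{20}$$

**Step 3: a real initial state.** We use a moment matrix to force a real point, an idea developed by Lasserre et al. (2008). Let $\eta=(x(0),\dots,x^{(r)}(0))$, and consider the finite-dimensional algebra

$$\mathcal B=R/(u_0-\eta_0,\dots,u_r-\eta_r).$$

As a vector space, $\mathcal B$ has generators $\mathcal E$ and defining relations $\sum_eQ_{\alpha e}(\eta)e=0$. By Eqs. 17 and 19, the rule $\lambda(e)=c[e]$ defines a linear functional on $\mathcal B$ with $\lambda(1)=1$. By Eqs. 18 and 19, $\lambda(ee')=c[ee']$. Since $c\in\mathcal K$, the functional $\lambda$ is nonnegative on squares.

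The algebra $\mathcal B$ is a nonzero finite product of local algebras, each with residue field $\mathbb R$ or $\mathbb C$. If every residue field were $\mathbb C$, Hensel's lemma would make $-1$ a square in $\mathcal B$. This contradicts $\lambda(-1)=-1$. Hence there is $\boldsymbol x_0\in\mathbb R^J$ with $u(\boldsymbol x_0)=\eta$.

Let $\boldsymbol x$ be the solution starting at $\boldsymbol x_0$. By Eq. 16, its first coordinate solves Eq. 20 with the same initial data as $x$. The two therefore agree as long as $\boldsymbol x$ exists in $[0,T]$. On that interval $W(\boldsymbol x)$ solves a linear equation with bounded coefficients $A(x(t))$. Since $W$ contains the state variables, $\boldsymbol x$ stays bounded and extends to all of $[0,T]$. □

**Discussion.** If the semidefinite constraint and the bound $B$ are dropped, Eq. 8 becomes ordinary linear least squares. Step 3 still gives $\mathcal B\ne0$, and hence a complex initial state. The constraints then characterize the real signals that are first coordinates of complex solutions. For the forward direction, take $c=\operatorname{Re}W(\boldsymbol x(0))$.

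*Proof of Theorem 3.* Let $\varrho(c,x)$ be the vector of residuals $x\,z[h]-z[x_1h]$. Let $\Pi_S$ be the orthogonal projection onto the span of $g_1,\dots,g_S$, applied to each component. Then

$$\mathcal L_S(f,x)^{1/2}=\min_{c\in\mathcal K,\ |c|\le B}\|\Pi_S\varrho(c,x)\|_2.$$

The matrix $A$ is bounded and Lipschitz on an interval containing the values of all the signals. By Grönwall's inequality, the solutions of Eq. 6 for $\hat x_k$ and $x$ differ by $O(\|\hat x_k-x\|_2)$, uniformly in $t$ and in $|c|\le B$. Hence

$$\|\varrho(c,\hat x_k)-\varrho(c,x)\|_2\le\Gamma\|\hat x_k-x\|_2.$$

Since $\Pi_S$ is a contraction, the stated inequality follows.

By Parseval's identity and Dini's theorem, $\|\Pi_S\varrho(c,x)\|_2\to\|\varrho(c,x)\|_2$ uniformly on the compact feasible set. The joint limit is therefore $\min_c\|\varrho(c,x)\|_2^2$. If this minimum is zero, Theorem 2 shows that $x$ is an output. If $x$ is the output of a solution with $|W(\boldsymbol x(0))|\le B$, then $c=W(\boldsymbol x(0))$ is feasible and has zero residual. □

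### A.5 Sharpness

*Proof of Proposition 2.* (a) Sufficiency is Theorem 1. For necessity, suppose that such a lift exists and that $\gamma$ is a nonzero complex solution with $\gamma_1\equiv0$. Eq. 4 is a polynomial identity, so

$$W(\gamma(t))=e^{tA(0)}W(\gamma(0)).$$

Thus $\gamma$ extends to an entire solution. For every $\zeta\in\mathbb C$, homogeneity shows that $t\mapsto\zeta\gamma(\zeta^{d-1}t)$ is another solution with vanishing first coordinate. Evaluating it at $t=1$ gives

$$W\big(\zeta\gamma(\zeta^{d-1})\big)=e^{A(0)}W\big(\zeta\gamma(0)\big).$$

The right-hand side is polynomial in $\zeta$, so $\gamma$ is a polynomial. Let $vt^n$ be its leading term, with $v\ne0$. Comparing coefficients of $t^{nd}$ in $\dot\gamma=f(\gamma)$ gives $f(v)=0$, a contradiction.

(b) The equation has the unbounded solution $x(t)=-\log(1-t)$ on $[0,1)$. For every polynomial matrix $A$, the integral $\int_0^1\|A(x(t))\|\,dt$ is finite. By Grönwall's inequality, every entry of a lift stays bounded along this solution. Hence no lift contains $x$. □
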